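# On the Minimax Sample Complexity of Reward-Free RL with Neural Function Approximation: Beyond the Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) with overparameterized networks often assume that expected next-state values are integrals of tangent features against uniformly bounded coefficients. The analysis then passes to the neural tangent kernel (NTK). We show that this step loses a polynomial factor, and we determine the sample complexity under the assumption itself. For the ReLU activation on the unit sphere of $\mathbb R^d$, with no limit on the number of states or actions, reward-free RL needs $\widetilde\Theta(\varepsilon^{-(d+1)})$ episodes. In contrast, information-gain bounds require $\varepsilon^{-2d}$ episodes, for the NTK and for every other kernel whose ball contains the function class. More generally, for the activation $\max\{t,0\}^q$, horizon $H$ and coefficient bound $R_Q\gtrsim d^q$, the sample complexity is
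$$\varepsilon^{-2}\Big(\Theta\big((R_QH^2/\varepsilon)^{1/q}/d\big)\Big)^{d-1},$$
up to a fixed polynomial in $H$, $d$ and logarithms. The constants in the base depend only on $q$. The result holds for both single-agent MDPs and zero-sum Markov games. Our exploration bonus measures the residual of the tangent features in $L^1$ over the neurons, where the usual bonus uses $L^2$.

## 1 Introduction

In reward-free RL, an agent first explores an environment without rewards. It is then given a reward function and must plan from the data it has collected. When the state and action spaces are large, the cost of exploration depends on what is assumed about the transitions.

Qiu, Ye, Wang and Yang (2021) studied this problem under two assumptions. Their kernel assumption places each expected next-state value $\mathbb P_hV$ in a ball of a reproducing kernel Hilbert space (RKHS). Their neural assumption is that
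$$\mathbb P_hV(z)=\int \mathrm{act}'(\omega^\top z)\,z^\top\alpha(\omega)\,\mathrm dp_0(\omega),$$
with $\alpha$ bounded *uniformly over the neurons* $\omega$. They treat the neural case as a slightly misspecified kernel case, and the two guarantees have the same form.

The NTK ball, however, only requires $\alpha$ to be bounded in mean square. Lower bounds for that ball need not apply to the smaller neural class. This leads to the following question:

<p align="center"><em>What is the sample complexity of reward-free RL under the neural assumption itself, and can a kernel analysis attain it?</em></p>

There are two difficulties. The neural class is not an ellipsoid, so the elliptical potential lemma does not describe how fast its uncertainty shrinks. Also, a union bound over the class of optimistic value functions would cost a further polynomial factor in $1/\varepsilon$.

**Contributions.** We answer the question for $\mathrm{act}(t)=\max\{t,0\}^q$. Let $\kappa=(R_QH^2/\varepsilon)^{1/q}$. We give an algorithm that uses $\widetilde O(H^8d^4\varepsilon^{-2})\,(C+C\kappa/d)^{d-1}$ episodes and returns an $\varepsilon$-suboptimal policy, or an $\varepsilon$-approximate Nash equilibrium, for an arbitrary extrinsic reward. We prove that $\Omega(H^3\varepsilon^{-2})\,(c\kappa/d)^{d-1}$ episodes are necessary, even for a known reward. The optimal exponent of $1/\varepsilon$ is therefore
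$$2+\frac{d-1}{q}.$$
We also show that no choice of kernel brings an information-gain bound below the exponent $2+(d-1)/(q-\frac12)$.

The main tool is an approximation lemma for arbitrary point sets: one low-rank matrix reproduces the tangent features of the points, with small average $L^1$ error. We combine it with an exploration scheme that needs no covering number of value functions.

**Related Work.** Reward-free RL was formalized by Jin et al. (2020). Using the bonus as the exploration reward is due to Wang et al. (2020) and Qiu et al. (2021). Function classes with uniformly bounded random-feature coefficients go back to Rahimi and Recht (2008). They were used for tangent features by Gao et al. (2019), and in RL by Yang et al. (2020).

The best stated reward-free bounds for kernels with eigenvalues $O(j^{-\gamma})$ have exponent $2+2/(\gamma-1)$ (Vakili et al., 2024; Kayal et al., 2025). For the ReLU NTK, $\gamma=d/(d-1)$ (Bietti and Mairal, 2019), so this exponent is $2d$. Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev RKHS models. Their rate reduces to the kernel-bandit rate of Scarlett et al. (2017) when all dimensions belong to the actions.

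Smoothness-based methods give another comparison. For $q=1$, inequality (1) below shows that the transitions are Lipschitz in total variation. Given this observation, metric-space algorithms (Song and Sun, 2019; Sinclair et al., 2019) yield the exponent $d+1$ for a Lipschitz reward observed during learning. The resulting bound has $(C\kappa/\sqrt d)^{d-1}$ cells, a factor $d^{(d-1)/2}$ more than our leading term. For smoothness $\nu$ in dimension $n$, the online bound of Maran et al. (2024a) corresponds to the exponent $2+2n/\nu$, and Maran et al. (2024b) attain $2+n/\nu$ with a generative model. We use neither a generative model nor any regularity of the reward.

Several of our ingredients have earlier sources. The estimator is a bias–variance optimal linear estimator in the sense of Donoho (1994). Related dualities for RL and random-feature classes appear in Long and Han (2021) and Chen et al. (2023). The approximation lemma uses de la Vallée Poussin means and the commutator form of the Christoffel–Darboux formula (Simon, 2008). The small multiplicative updates resemble those of parallel packing algorithms (Young, 2001). The lower bound builds radial bumps by Radon inversion, as in Ongie et al. (2020), and then uses a standard tabular testing argument (see Domingues et al., 2021).

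## 2 Preliminaries

Throughout, $d\ge2$, $H\ge2$ and $q\ge1$ are integers. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $q$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$, with $t_+^0=\mathbf 1\{t>0\}$.

### 2.1 Markov Decision Process

An episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ has a fixed initial state $s_1$, unknown transitions $\mathbb P_h$, and measurable rewards $r_h$ with values in $[0,1]$. The state space is any measurable space. The action space is finite, but its size enters no upper bound. Finiteness only ensures that maximizers and equilibria exist.

A known measurable embedding sends each state-action pair to a point $z\in\mathcal Z\subseteq\mathbb S^{d-1}$. We write $V_h^\pi(s,r)$ for the value of a Markov policy $\pi$, and $V_h^*(s,r)$ for the optimal value. A policy is $\varepsilon$-suboptimal if $V_1^*(s_1,r)-V_1^\pi(s_1,r)\le\varepsilon$.

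As in Qiu et al. (2021), the reward is arbitrary, is hidden during exploration, and is independent of the collected data.

### 2.2 Zero-Sum Markov Game

In a game, a second player chooses from a finite set $\mathcal B$ and minimizes the reward. The point $z$ now embeds $(s,a,b)$. A pair $(\pi,\nu)$ is an $\varepsilon$-approximate Nash equilibrium (NE) if
$$\max_{\pi'}V_1^{\pi',\nu}(s_1,r)-\min_{\nu'}V_1^{\pi,\nu'}(s_1,r)\le\varepsilon .$$
An MDP is the case $|\mathcal B|=1$.

### 2.3 Reproducing Kernel Hilbert Space

For a kernel with RKHS $\mathcal H$, the maximal information gain is
$$\Gamma(K,\lambda;\ker)=\sup\tfrac12\log\det(I+\mathcal K/\lambda).$$
The supremum is over Gram matrices $\mathcal K$ of at most $K$ points, with repetitions allowed.

### 2.4 Overparameterized Neural Network

Let $\mathrm{act}(t)=t_+^q$ and $\omega\sim p_0=N(0,I_d/d)$. The tangent feature of $z$ in the infinite-width two-layer network is
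$$\psi_z(\omega)=q\,(\omega^\top z)_+^{q-1}z\in\mathbb R^d .$$
We write $\|g\|_1=\mathbb E|g(\omega)|$ and define
$$\|f\|_{\mathcal F}=\inf\Big\{\sup_\omega|\alpha(\omega)| : f(z)=\mathbb E[\psi_z(\omega)^\top\alpha(\omega)]\text{ for all }z\Big\}.$$
Thus $|\sum_ic_if(z_i)|\le\|f\|_{\mathcal F}\,\|\sum_ic_i\psi_{z_i}\|_1$. We also have
$$\|\psi_z-\psi_{z'}\|_1\le C|z-z'|.\tag{1}$$
For $q=1$, this holds because a random hyperplane separates $z$ and $z'$ with probability $\angle(z,z')/\pi$. For $q\ge2$, it follows from the mean value theorem and $\mathbb E|\omega|^{q-1}\le C$.

Our algorithms use these known features directly and do not train a finite network.

## 3 Single-Agent MDP Setting

### 3.1 Neural Function Approximation

The parameters $R,\eta,\beta,p,\theta,T,n$ are set in Section 3.2.

Fix a finite net $\mathcal X\subseteq\mathcal Z$ and a measurable rounding map $z\mapsto\bar z\in\mathcal X$ such that $R\|\psi_z-\psi_{\bar z}\|_1\le\eta$. By (1), we can take $N=|\mathcal X|\le(1+CR/\eta)^d$. Functions on $\mathcal X$ are extended to $\mathcal Z$ by rounding. Let $\mathcal X(s)$ be the set of rounded points of the actions at state $s$.

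For a batch of transitions $\mathcal D=\{(z_i,s_i')\}_i$ and $x\in\mathcal Z$, consider the convex program
$$b_{\mathcal D}(x)=\min_w\Big\{R\Big\|\psi_x-\sum_iw_i\psi_{z_i}\Big\|_1+\beta|w|\Big\},\tag{2}$$
and let $w(x)$ be its least-norm minimizer. For $x\in\mathcal X$ and $V:\mathcal S\to[0,\ell]$, define the bonus and the estimate
$$u_{\mathcal D}(x)=\min\{1,\eta+b_{\mathcal D}(x)\},\qquad f^\ell_{\mathcal D}[V](x)=\Pi_{[0,\ell]}\Big[\sum_iw_i(x)V(s_i')\Big],$$
where $\Pi$ denotes clipping. The bonus depends only on the points $z_i$, and it cannot increase when points are added.

**Remark 3.1.** If the first norm in (2) is replaced by the $L^2(p_0)$ norm and both terms are squared, the minimizer gives NTK ridge regression. The minimum is then a multiple of the squared kernel bonus of Qiu et al. (2021).

The exploration algorithm maintains positive functions $Q_h^t$ on $\mathcal X$, together with their soft maxima
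$$W_h^t(s)=\Big(\sum_{x\in\mathcal X(s)}Q_h^t(x)^p\Big)^{1/p},\qquad W^t_{H+1}=0 .$$

> **Algorithm 1: Exploration Phase**
>
> Initialize $Q_h^1\equiv N^{(H-h)/p}$. For $t=1,\dots,T$:
>
> 1. Let $\pi_h^t$ draw $x\in\mathcal X(s)$ with probability proportional to $Q_h^t(x)^{p-1}$, and play a fixed action that rounds to $x$.
> 2. Set $V^t_{H+1}=0$. For $h=H,\dots,1$:
>    - Run $\pi^t$ for $2n$ new episodes and keep only their step-$h$ transitions. The first $n$ form $\mathcal D_h^t$, and the rest form $\widetilde{\mathcal D}_h^t$.
>    - Set the exploration reward $r_h^t=\min\{1,H(u_{\widetilde{\mathcal D}_h^t}-4\eta)_+\}$.
>    - Set $G_h^t=\min\{Q_h^t,\ r_h^t+f^3_{\mathcal D_h^t}[V_{h+1}^t]+3u_{\mathcal D_h^t}\}$.
>    - Set $Q_h^{t+1}=(1-\theta)Q_h^t+\theta G_h^t$ and $V_h^t=\theta^{-1}\big(W_h^{t+1}-(1-\theta)W_h^t\big)$.
>
> Return $\mathcal D_h=\bigcup_t\widetilde{\mathcal D}_h^t$ for $h\in[H]$.

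Exploration never reads the next states in the returned data. The planner therefore needs no bonus.

> **Algorithm 2: Planning Phase**
>
> Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, set
> $$\widehat Q_h=r_h+f^{H-h}_{\mathcal D_h}[\widehat V_{h+1}],\qquad \widehat V_h(s)=\max_a\widehat Q_h(s,a).$$
> Return the greedy policy.

### 3.2 Theoretical Results for Single-Agent MDP

We use the neural assumption of Qiu et al. (2021), with their normalization.

**Assumption 3.2.** There is a known $R_Q\ge1$ such that $\|\mathbb P_hV\|_{\mathcal F}\le R_QH/\sqrt d$ for every $h$ and every measurable $V:\mathcal S\to[0,H]$.

Given $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, let
$$\kappa=(R_QH^2/\varepsilon)^{1/q},\qquad \iota=d\log\frac{2R_QH^2}{\varepsilon\delta}.$$
With the constant $C_\star$ of Lemma A.2, set
$$R=\frac{R_Q}{\sqrt d},\qquad \eta=\frac{\varepsilon}{1000H^2},\qquad k=\big\lceil(2C_\star R_Q/\eta)^{1/q}\big\rceil .$$
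Let $D$ be the dimension of the space of polynomials of degree at most $2k$, restricted to $\mathcal Z$. The remaining parameters are
$$p=1+H\log N,\qquad\theta=\frac1{2pH},\qquad T=\lceil\theta^{-1}\log(1/\eta)\rceil,$$
$$L=\lceil\log_2(6NTH/\delta)\rceil,\qquad\beta=\sqrt L,\qquad n=L\lceil2HLD/\eta^2\rceil .$$

**Theorem 3.3.** Under Assumption 3.2, for every reward $r$, Algorithms 1 and 2 return an $\varepsilon$-suboptimal policy with probability at least $1-\delta$. The number of episodes satisfies
$$K\le\frac{CH^8\iota^4}{\varepsilon^2}\,D,\qquad D\le\Big(C+\frac{C\kappa}{d}\Big)^{d-1}.$$

**Theorem 3.4.** There are constants $C,c$ with the following property. Let $R_Q\ge Cd^q$ and $\varepsilon\le H/128$. There is a family of two-state MDPs that satisfy Assumption 3.2 and share a known embedding and a known reward, such that every algorithm using
$$K\le\frac{cH^3}{\varepsilon^2}\Big(\frac{c\kappa}{d}\Big)^{d-1}$$
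episodes fails to return an $\varepsilon$-suboptimal policy with probability at least $1/2$ on some member of the family.

For ReLU, the two theorems give the sample complexity
$$\varepsilon^{-2}\Big(\Theta\Big(\frac{R_QH^2}{d\,\varepsilon}\Big)\Big)^{d-1}$$
up to a polynomial in $H$ and $\iota$, with universal constants in the base.

The condition $R_Q\ge Cd$ is mild. If $\mathcal Z$ is the whole sphere, Assumption 3.2 already forces $R_Q\ge2d$. To see this, take $V\equiv H$, average over uniform $z$, and use $|\mathbb E_z\psi_z(\omega)|\le1/(2\sqrt d)$.

The next result shows that a better choice of kernel cannot recover Theorem 3.3.

**Proposition 3.5.** Let $\ker$ be any kernel on $\mathbb S^{d-1}$ such that $\|f\|_{\mathcal H}\le R'\|f\|_{\mathcal F}$ for all $f$, for some $R'<\infty$. Then, for fixed $d,q,R',\lambda$,
$$\Gamma(K,\lambda;\ker)=\Omega\big(K^{(d-1)/(d+2q-2)}\big).$$

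Any guarantee whose error is at least of order $\sqrt{\Gamma/K}$ therefore requires $K=\Omega(\varepsilon^{-2-(d-1)/(q-1/2)})$. For ReLU this is $\varepsilon^{-2d}$.

## 4 Zero-Sum Markov Game Setting

### 4.1 Neural Function Approximation

Following Qiu et al. (2021), the players explore jointly. They run Algorithm 1 on the action set $\mathcal A\times\mathcal B$.

In Algorithm 2, we let $(\pi_h(s),\nu_h(s))$ be an equilibrium of the matrix game $\widehat Q_h(s,\cdot,\cdot)$, and let $\widehat V_h(s)$ be its value. One matrix game per state and step suffices.

### 4.2 Theoretical Results for Zero-Sum Markov Game

**Theorem 4.1.** Under Assumption 3.2, for every reward $r$, the returned pair is an $\varepsilon$-approximate NE with probability at least $1-\delta$. The number of episodes is bounded as in Theorem 3.3.

Theorem 3.4 also applies to games, by taking $|\mathcal B|=1$.

## 5 Theoretical Analysis

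### 5.1 Proof Sketches of Theorem 3.3 and Theorem 4.1

Given data points, we average the orthogonal projections onto polynomials of degrees $k,\dots,2k-1$. The resulting matrix has rank at most $D$, and its rows are candidate weights in (2).

Each neuron is close to a polynomial outside a slab of width $1/k$. The averaged projection nearly commutes with multiplication by linear functions, so it keeps the error near that slab. This gives an $L^1$ bias of order $R_Qk^{-q}$ for every data distribution (Appendix A).

Consequently, each exploration policy has expected bonus $O(\eta)$ per step on its own data. The soft maximum turns this into
$$W_1^{t+1}(s_1)\le(1-\theta)W_1^t(s_1)+O(\theta H\eta).$$
The function $W^t$ also bounds the uncertainty that any policy can reach. After $T$ rounds, the planning error is therefore $O(H^2\eta)$. Since $T=O(H^2\iota^2)$, we can afford fresh data for every regression (Appendix B).

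### 5.2 Proof Sketches of Theorem 3.4 and Proposition 3.5

We construct a bump of height one and angular radius $\rho$ whose $\mathcal F$-norm is $O(d^{q-1/2}\rho^{-q})$. Such bumps hide one slightly safer action at each step.

The coefficients of a bump are concentrated on an $O(\rho)$ fraction of the neurons. Grothendieck's inequality then shows that every Hilbert ball containing the class also contains bumps that are taller by a factor of order $\rho^{-1/2}$. This accounts for the loss from $q$ to $q-\frac12$ (Appendix C).

## 6 Conclusion

The uniform bound on the coefficients in the neural assumption is worth half a derivative of smoothness, and an $L^1$ bonus exploits it in both MDPs and zero-sum games. Our bounds determine the exponent of $1/\varepsilon$, and they determine the base of the exponential dependence on $d$ up to a constant. A factor $H^5\iota^4$ remains between the prefactors. We have not analyzed a finite-width implementation trained by gradient descent.

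## Appendix A. Discussion of Function Space Complexity

**Lemma A.1.** For every integer $k\ge1$, there is a polynomial $P_k$ of degree less than $k$ such that
$$|t_+^{q-1}-P_k(t)|\le\frac{Ck^{1-q}}{1+k^2t^2}\qquad\text{for }|t|\le1.$$

*Proof.* If $k<2q+2$, take $P_k=0$. Otherwise, let $l$ be the largest odd integer not exceeding $k/(2q+2)$, so that $l\ge ck$. Let $T_l$ be the Chebyshev polynomial of degree $l$, and set
$$J(t)=(T_l(t)/t)^{2q+2},\qquad S(t)=\int_{-1}^tJ\Big/\int_{-1}^1J .$$
Since $|T_l(\sin\vartheta)|=|\sin l\vartheta|$, we have $J(t)\le|t|^{-2q-2}$ on $[-1,1]$ and $J(t)\ge(2l/\pi)^{2q+2}$ for $|t|\le1/l$. Hence
$$|\mathbf 1\{t>0\}-S(t)|\le\min\{1,C(l|t|)^{-2q-1}\}.$$
The polynomial $P_k(t)=t^{q-1}S(t)$ has degree $(2q+2)(l-1)+q<k$. Multiplying the last inequality by $|t|^{q-1}$ gives the claim. ∎

**Lemma A.2 (Distribution-free $L^1$ approximation).** There is a constant $C_\star$, depending only on $q$, with the following property. For any $z_1,\dots,z_m\in\mathcal Z$, there is a symmetric matrix $M$ with $0\preceq M\preceq I$ and $\operatorname{rank}M\le D$ such that
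$$\sum_{i=1}^m\Big\|\psi_{z_i}-\sum_{j=1}^mM_{ij}\psi_{z_j}\Big\|_1\le C_\star\, m\sqrt d\,k^{-q}.$$

*Proof.* Let $\mathcal P_j\subseteq\mathbb R^m$ consist of the vectors $(P(z_i))_i$ for polynomials $P$ of degree at most $j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$, and let $E_j=\Pi_j-\Pi_{j-1}$. Define
$$M=\frac1k\sum_{j=k}^{2k-1}\Pi_j .$$
Then $0\preceq M\preceq I$, the rank of $M$ is at most $D$, and $M$ fixes $\mathcal P_k$.

*The commutator.* Fix a unit vector $v$. Put $t_i=v^\top z_i$ and $X=\operatorname{diag}(t_i)$. Since $X\mathcal P_j\subseteq\mathcal P_{j+1}$ for every $j$,
$$B_j:=(I-\Pi_j)X\Pi_j=E_{j+1}XE_j,\qquad X\Pi_j-\Pi_jX=B_j-B_j^\top .$$
The projections $E_j$ are mutually orthogonal, so $\|\sum_jB_j\|_{\rm op}\le\|X\|_{\rm op}\le1$. Therefore
$$\|XM-MX\|_{\rm op}\le2/k.\tag{3}$$

*Localization of the error.* Let $Y$ be the $m\times d$ matrix with rows $(t_i)_+^{q-1}z_i^\top$. Let $F$ have rows $F_i=((t_i)_+^{q-1}-P_k(t_i))z_i^\top$. The columns of $Y-F$ lie in $\mathcal P_k$, so
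$$U:=(I-M)Y=(I-M)F.$$
In the Frobenius norm, $\|U\|\le\|F\|$, and (3) gives $k\|XU\|\le k\|XF\|+2\|F\|$. Write $a_i=1+k^2t_i^2$. By Lemma A.1,
$$\sum_ia_i|U_i|^2=\|U\|^2+k^2\|XU\|^2\le9\sum_ia_i|F_i|^2\le Ck^{2-2q}\sum_ia_i^{-1}.$$
The Cauchy–Schwarz inequality now gives
$$\sum_i|U_i|\le Ck^{1-q}\sum_i\frac1{1+k^2(v^\top z_i)^2}.\tag{4}$$

*Averaging over the neurons.* Take $v=\omega/|\omega|$, which is uniform and independent of $|\omega|$. The matrix $M$ does not depend on $v$, and the $i$-th residual at $\omega$ is $q|\omega|^{q-1}U_i$. Since $\Pr(|v^\top z_i|\le s)\le C\sqrt d\,s$, each summand on the right of (4) has expectation at most $C\sqrt d/k$. Together with $\mathbb E|\omega|^{q-1}\le C$, this proves the lemma. ∎

**Lemma A.3.** Suppose that the $n$ points of $\mathcal D$ are drawn independently from a distribution $\mu$ on $\mathcal Z$. With probability at least $1-2^{-L}$,
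$$\mathbb E_{z\sim\mu}(u_{\mathcal D}(z)-4\eta)_+\le\eta/H .$$

*Proof.* Let $n'=n/L$, and consider any points $z_0,\dots,z_{n'}$. Let $y_i$ be the minimum of $1$ and the value of (2) at $z_i$, computed from the other $n'$ points. Let $\mathcal I=\{i:y_i>2\eta\}$.

Apply Lemma A.2 to the points indexed by $\mathcal I$. Write $e_i$ for the $L^1$ norm of the $i$-th residual, and $M_i$ for the $i$-th row of $M$. For $i\in\mathcal I$,
$$y_i\le2Re_i+2\beta|M_i|.$$
If $M_{ii}\le1/2$, this follows by using the weights $M_{ij}/(1-M_{ii})$ for $j\ne i$. Otherwise it follows from $2\beta|M_i|\ge1$.

The choice of $k$ gives $2R\sum_ie_i\le\eta|\mathcal I|$. Also, $\sum_i|M_i|^2=\operatorname{tr}M^2\le D$. Hence
$$\sum_i(y_i-2\eta)_+\le2\beta\sqrt{D|\mathcal I|}-\eta|\mathcal I|\le\beta^2D/\eta .$$
For independent points from $\mu$, exchangeability yields
$$\mathbb E(y_0-2\eta)_+\le\frac{LD}{\eta n'}\le\frac\eta{2H}.$$

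By Markov's inequality, a batch $\mathcal D'$ of $n'$ points satisfies
$$\mathbb E_{z\sim\mu}\big(\min\{1,b_{\mathcal D'}(z)\}-2\eta\big)_+\le\eta/H$$
with probability at least $1/2$. Split $\mathcal D$ into $L$ such batches. With probability at least $1-2^{-L}$, one of them satisfies this inequality. Finally, $u_{\mathcal D}(z)\le\min\{1,b_{\mathcal D'}(z)\}+2\eta$, by monotonicity and the choice of the net. ∎

## Appendix B. Proofs for Single-Agent MDP and Markov Game

### B.1 Lemmas

**Lemma B.1.** Let $V:\mathcal S\to[0,\ell]$. Suppose that, given $V$ and the points $z_i$, the next states $s_i'\sim\mathbb P_h(\cdot\mid z_i)$ are independent. With probability at least $1-2N2^{-L}$,
$$|f^\ell_{\mathcal D}[V](z)-\mathbb P_hV(z)|\le\ell\,u_{\mathcal D}(z)\qquad\text{for all }z .$$

*Proof.* Let $w=w(\bar z)$. By scaling, Assumption 3.2 gives $\|\mathbb P_hV\|_{\mathcal F}\le\ell R$. Thus
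$$\Big|\mathbb P_hV(z)-\sum_iw_i\mathbb P_hV(z_i)\Big|\le\ell\eta+\ell R\Big\|\psi_{\bar z}-\sum_iw_i\psi_{z_i}\Big\|_1 .$$
By Hoeffding's inequality, $|\sum_iw_i(V(s_i')-\mathbb P_hV(z_i))|\le\ell\beta|w|$ except with probability $2e^{-2L}$. Take a union bound over the $N$ values of $\bar z$. Clipping does not increase the error, and it makes the error at most $\ell$. ∎

In Algorithm 1 we have $0\le G_h^t\le Q_h^t$, so
$$(1-\theta)Q_h^t\le Q_h^{t+1}\le Q_h^t,\qquad(1-\theta)W_h^t\le W_h^{t+1}\le W_h^t.\tag{5}$$
It follows that $0\le V_h^t\le W_h^t\le N^{H/p}\le3$.

Let $\mathcal E$ be the event that the following three statements hold.

1. The bound of Lemma A.3 holds for all $2TH$ batches, where $\mu$ is the law of $z_h$ under $\pi^t$.
2. The bound of Lemma B.1 holds for the $TH$ regressions of Algorithm 1.
3. The bound of Lemma B.1 holds for the $H$ regressions of Algorithm 2.

**Lemma B.2.** $\Pr(\mathcal E)\ge1-\delta$.

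*Proof.* Given the earlier rounds, the episodes of round $t$ are independent and follow $\pi^t$. Within round $t$, the function $V_{h+1}^t$ uses only batches of steps larger than $h$. Lemmas A.3 and B.1 therefore apply to statements 1 and 2.

For statement 3, condition on everything read by Algorithm 1. This includes the points of the returned batches, but not their next states. Those next states remain independent, with laws $\mathbb P_h(\cdot\mid z_i)$. The function $\widehat V_{h+1}$ uses only the ones from steps larger than $h$, so Lemma B.1 applies again.

The total failure probability is at most $6NTH\,2^{-L}\le\delta$. ∎

**Lemma B.3.** On $\mathcal E$, for all $t\le T+1$ and $h\le H$,
$$Q_h^t\ge\mathbb P_hW_{h+1}^t\qquad\text{and}\qquad Q_h^t\ge\min\{1,r_h^1,\dots,r_h^{t-1}\}.$$

*Proof.* We use induction on $t$. For $t=1$, we have $W_{h+1}^1\le N^{(H-h)/p}=Q_h^1$ and $Q_h^1\ge1$.

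Assume the claim for $t$, and fix $z$. If $G_h^t(z)=Q_h^t(z)$, then $Q_h^{t+1}(z)=Q_h^t(z)$. Both inequalities persist, because $W_{h+1}^{t+1}\le W_{h+1}^t$.

Otherwise, $G_h^t(z)\ge r_h^t(z)+\mathbb P_hV_{h+1}^t(z)$ on $\mathcal E$. Both terms are nonnegative. At $z$ we therefore have
$$Q_h^{t+1}\ge(1-\theta)\mathbb P_hW_{h+1}^t+\theta\,\mathbb P_hV_{h+1}^t=\mathbb P_hW_{h+1}^{t+1},$$
and also $Q_h^{t+1}\ge\min\{Q_h^t,r_h^t\}$. ∎

**Lemma B.4.** On $\mathcal E$, $W_1^{T+1}(s_1)\le240H\eta$.

*Proof.* By convexity of the $\ell_p$ norm and then by (5),
$$V_h^t(s)\le\sum_{x\in\mathcal X(s)}\Big(\frac{Q_h^{t+1}(x)}{W_h^{t+1}(s)}\Big)^{p-1}G_h^t(x)\le(1-\theta)^{-p}\sum_{x\in\mathcal X(s)}\Big(\frac{Q_h^t(x)}{W_h^t(s)}\Big)^{p-1}G_h^t(x).$$
The weights in the last sum are proportional to the probabilities of $\pi_h^t$. By Hölder's inequality, they add up to at most $N^{1/p}$. Put $\gamma=(1-\theta)^{-p}N^{1/p}$, so that $\gamma^H\le e^2$. On $\mathcal E$,
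$$V_h^t(s)\le\gamma\,\mathbb E_{\pi^t}\big[(r_h^t+6u_{\mathcal D_h^t}+\mathbb P_hV_{h+1}^t)(z_h)\mid s_h=s\big].$$
Statement 1 in the definition of $\mathcal E$ gives $\mathbb E_{\pi^t}r_h^t(z_h)\le\eta$ and $\mathbb E_{\pi^t}u_{\mathcal D_h^t}(z_h)\le5\eta$. Unrolling over $h$ yields $V_1^t(s_1)\le31e^2H\eta\le230H\eta$.

Since $W_1^{t+1}=(1-\theta)W_1^t+\theta V_1^t$, we conclude that
$$W_1^{T+1}(s_1)\le3(1-\theta)^T+230H\eta\le240H\eta.\qquad∎$$

### B.2 Proof of Theorem 3.3 and Theorem 4.1

It suffices to treat games. We work on the event $\mathcal E$.

Let $u_h=u_{\mathcal D_h}$ and $\varrho_h=\min\{1,H(u_h-4\eta)_+\}$. Monotonicity of the bonus and Lemma B.3 give
$$\varrho_h\le\min_tr_h^t\le Q_h^{T+1}.$$
Under any pair of policies, $Q_h^{T+1}(z_h)\le W_h^{T+1}(s_h)$. By Lemma B.3, the sequence $Q_h^{T+1}(z_h)$ is therefore a nonnegative supermartingale. Let $\tau$ be the first step at which $\varrho_h(z_h)=1$. Lemma B.4 and optional stopping give
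$$\Pr(\tau\le H)\le240H\eta,\qquad\mathbb E\,\varrho_h(z_h)\le240H\eta\quad\text{for each }h.\tag{6}$$

Let $(\pi,\nu)$ be the returned pair, and let $\nu'$ be any policy of the second player. Put $\zeta_h=\widehat V_h-V_h^{\pi,\nu'}$. Since $\pi_h$ is a maximin strategy for $\widehat Q_h$,
$$\zeta_h(s)\le\mathbb E_{\pi,\nu'}\big[(f^{H-h}_{\mathcal D_h}[\widehat V_{h+1}]-\mathbb P_hV_{h+1}^{\pi,\nu'})(z_h)\mid s_h=s\big].$$
The integrand is at most $H$, and it is also at most $Hu_h+\mathbb P_h\zeta_{h+1}$. We use the first bound at step $\tau$ and the second before it. For $h<\tau$, we have $u_h(z_h)\le4\eta+\varrho_h(z_h)/H$. Thus (6) gives
$$\zeta_1(s_1)\le H\Pr(\tau\le H)+\sum_{h=1}^H\big(4H\eta+\mathbb E\,\varrho_h(z_h)\big)\le484H^2\eta .$$
Symmetrically, $V_1^{\pi',\nu}(s_1)-\widehat V_1(s_1)\le484H^2\eta$ for every $\pi'$. The Nash gap is at most $968H^2\eta\le\varepsilon$.

It remains to count episodes. Each of $\log N$, $\log(1/\eta)$ and $L$ is at most $C\iota$. Hence $T\le CH^2\iota^2$ and
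$$K=2THn\le CH^8\iota^4D/\varepsilon^2 .$$
On the sphere, every polynomial of degree at most $2k$ is a sum of homogeneous polynomials of degrees $2k$ and $2k-1$. Since $k\le C\kappa$,
$$D\le2\binom{2k+d-1}{d-1}\le(C+C\kappa/d)^{d-1}.\qquad∎$$

## Appendix C. Proofs of the Lower Bounds

### C.1 Lemmas

**Lemma C.1.** Let $m=d+q$ and $\varphi(t)=(1-t^2)^{10m}$. Define $g=\varphi^{(2m)}/\varphi^{(2m)}(0)$ on $[-1,1]$, and $g=0$ elsewhere. Then $g\in C^q(\mathbb R)$, $g(0)=1$, and $g$ is orthogonal to all polynomials of degree less than $2m$. Moreover,
$$|g^{(q)}(t)|\le Cd^qe^{-2mt^2/9}.$$

*Proof.* The function $\varphi$ vanishes to order $10m$ at $\pm1$. This gives the smoothness of $g$ and, by integration by parts, its orthogonality. By Stirling's formula,
$$|\varphi^{(2m)}(0)|=(2m)!\binom{10m}{m}\ge c\,(2m)!\,m^{-1/2}\,9^m(10/9)^{10m}.\tag{7}$$

Let $|t|\le1$, and write $t+e^{i\vartheta}/3=x+iy$. Then $x^2+2y^2\le17/9$ and $x^2\ge t^2/2-\cos^2\vartheta/9$. Hence
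$$\begin{aligned}|1-(x+iy)^2|^2&=(1+y^2)^2-x^2(2-x^2-2y^2)\\&\le\frac{100}{81}-\frac{2\cos^2\vartheta+x^2}{9}\le\frac{100}{81}-\frac{t^2+\cos^2\vartheta}{18}.\end{aligned}$$
It follows that $|\varphi(x+iy)|\le(10/9)^{10m}e^{-2m(t^2+\cos^2\vartheta)/9}$.

The average of $e^{-2m\cos^2\vartheta/9}$ over $\vartheta$ is at most $Cm^{-1/2}$. Cauchy's formula on the circle of radius $1/3$ therefore gives
$$|\varphi^{(2m+q)}(t)|\le C\,(2m+q)!\,m^{-1/2}\,9^m(10/9)^{10m}e^{-2mt^2/9}.$$
Dividing by (7) completes the proof. ∎

**Lemma C.2 (Bumps).** Let $x\in\mathbb S^{d-1}$ and $0<\rho\le1/3$. There is a function $f(z)=\mathbb E[\psi_z(\omega)^\top\alpha(\omega)]$ with $f(x)=1$ and with $f(z)=0$ whenever $\rho\le\angle(x,z)<\pi/2$. Its coefficients satisfy
$$|\alpha(\omega)|\le Cd^{q-1/2}\rho^{-q}\qquad\text{and}\qquad|\alpha(\omega)|\le C_{d,q}\,\rho^{1-q}\frac{|\omega|}{|\omega^\top x|},$$
where $C_{d,q}$ depends only on $d$ and $q$.

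*Proof.* Take $m$ and $g$ from Lemma C.1, and let $g_\rho(t)=g(t/\rho)$. Append independent coordinates to $\omega$ to obtain $\widetilde\omega\sim N(0,I_{2m+2}/d)$. Write
$$\widetilde\omega=\sigma(v-bx),$$
where $\sigma>0$, $b\in\mathbb R$, and $v$ is a unit vector orthogonal to $x$. Then $v$ is uniform on a sphere in $\mathbb R^{2m+1}$ and is independent of $(\sigma,b)$.

Here $d\sigma^2$ is chi-squared with $2m+1$ degrees of freedom, and $b\sim N(0,1/(d\sigma^2))$ given $\sigma$. For bounded $F$, we thus have $\mathbb E[\sigma^{q-1}F(b)]=\int F(b)\chi(b)\,\mathrm db$, where
$$\chi(b)=\sqrt{\frac d{2\pi}}\;\mathbb E[\sigma^q]\,(1+b^2)^{-(2m+1+q)/2}\qquad\text{and}\qquad\mathbb E[\sigma^q]\ge1 .$$
Define $a(b)=g_\rho^{(q)}(b)/(q!\,\chi(b))$. This function vanishes for $|b|>\rho$. For $b=\rho t$ with $|t|\le1$, we have $(1+b^2)^{(2m+1+q)/2}\le e^{2mt^2/9}$. Lemma C.1 then gives
$$\|a\|_\infty\le Cd^{q-1/2}\rho^{-q}.$$

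Let $f(z)=\mathbb E[\psi_z(\omega)^\top x\;a(b)]$. Suppose that $z_0=x^\top z>0$, and put $y=z/z_0-x$. Then $|y|=\tan\angle(x,z)$ and $\omega^\top z=\sigma z_0(v^\top y-b)$. By Taylor's formula,
$$f(z)=z_0^q\,\mathbb E_v\int\frac{(v^\top y-b)_+^{q-1}}{(q-1)!}\,g_\rho^{(q)}(b)\,\mathrm db=z_0^q\,\mathbb E_v\,g_\rho(v^\top y).$$
In particular, $f(x)=1$.

A coordinate of $v$ has density proportional to $(1-t^2)^{m-1}$ on $[-1,1]$. If $|y|\ge\rho$, the density of $v^\top y$ is therefore a polynomial of degree $2m-2$ on the whole support of $g_\rho$. Orthogonality gives $f(z)=0$.

To remove the appended coordinates, let $\widehat\omega=\omega/|\omega|$ and define
$$\alpha(\omega)=x\;\frac{\mathbb E[\,|\omega|^{q-1}a(b)\mid\widehat\omega\,]}{\mathbb E|\omega|^{q-1}}.$$
Since $\psi_z(\omega)=|\omega|^{q-1}\psi_z(\widehat\omega)$, this coefficient represents the same $f$. It satisfies $|\alpha|\le\|a\|_\infty$, which is the first bound.

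Finally, $a(b)\ne0$ implies $|\omega||\widehat\omega^\top x|\le\rho|\widetilde\omega|$. Hence
$$|a(b)|\le\|a\|_\infty\frac{\rho\,|\widetilde\omega|}{|\omega|\,|\widehat\omega^\top x|}.$$
The pair $(|\omega|,|\widetilde\omega|)$ is independent of $\widehat\omega$, and $\mathbb E[|\omega|^{q-2}|\widetilde\omega|]$ is finite because $d\ge2$. This gives the second bound. ∎

**Lemma C.3.** Let $0<\rho\le1/3$ and $A=\lceil(3\rho)^{-(d-1)}\rceil$. There are points $x_0,\dots,x_A\in\mathbb S^{d-1}$ with pairwise angles in $[\rho,\pi/2)$ and with $\angle(x_0,x_a)\ge1/3$ for all $a\ge1$.

*Proof.* By comparing volumes, the ball of radius $1/3$ in $\mathbb R^{d-1}$ contains $A$ points at mutual distance at least $\rho$. Lift them by $y\mapsto(\sqrt{1-|y|^2},y)$. The lifted points lie within angle $\pi/8$ of the first basis vector. Take $x_0$ at angle $\pi/4$ from that vector. ∎

### C.2 Proof of Theorem 3.4

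*Construction.* Let $\Delta=64\varepsilon/H^2$, so that $\Delta\le1/(2H)$. Take the points of Lemma C.3, for a value of $\rho$ chosen below.

The states are $s_1$ and an absorbing state $\bot$, and the actions are $1,\dots,A$. Embed $(s_1,a)$ at $x_a$ and $(\bot,a)$ at $x_0$. The reward is $1$ at $s_1$ and $0$ at $\bot$. For $a^*\in[A]^H$, set
$$\mathbb P_h(\bot\mid s_1,a)=1/H-\Delta\,\mathbf 1\{a=a_h^*\}.$$

*Verification of Assumption 3.2.* Let $f_0$ be the bump of radius $1/3$ at $x_0$, and let $f_a$ be the bump of radius $\rho$ at $x_a$. On the embedded points,
$$\mathbb P_hV=V(s_1)+\big(V(\bot)-V(s_1)\big)\Big(\frac1H+\Big(1-\frac1H\Big)f_0-\Delta f_{a_h^*}\Big).$$
The coefficient $\alpha(\omega)=\omega/|\omega|$ represents a constant that is at least $cd^{-q/2}$. Thus $\|1\|_{\mathcal F}\le Cd^{q/2}\le Cd^{q-1/2}$. By Lemma C.2, there is a constant $C_0$ such that
$$\|\mathbb P_hV\|_{\mathcal F}\le C_0Hd^{q-1/2}(1+\Delta\rho^{-q}).$$
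Choose $\rho=d\,(2C_0\Delta/R_Q)^{1/q}$. If $R_Q\ge2\cdot24^qC_0d^q$, then $\rho\le1/24$ and Assumption 3.2 holds. Moreover, $A\ge\max\{8,(c\kappa/d)^{d-1}\}$.

*Testing.* Draw $a^*$ uniformly, and let $\pi$ be the output after $K\le A/(128H\Delta^2)$ episodes. Fix $h$ and the other coordinates of $a^*$. Compare the model in which $a_h^*=a$ with the model in which step $h$ has no safer action.

Let $n_a$ be the expected number of plays of $(s_1,a)$ at step $h$ in the latter model. The divergence from the latter model to the former is
$$n_a\,\mathrm{kl}(1/H,\,1/H-\Delta)\le4H\Delta^2n_a .$$
Since $\sum_an_a\le K$, the inequalities of Pinsker and Jensen give
$$\mathbb E\,\pi_h(a_h^*\mid s_1)\le\frac1A+\sqrt{\frac{2H\Delta^2K}{A}}\le\frac14 .$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_h(H-h)\big(1-\pi_h(a_h^*\mid s_1)\big)\ge\frac12\sum_h(H-h)\ge\frac{H^2}8 .$$

*Suboptimality.* Every policy is at $s_1$ at step $h$ with probability at least $1/e$, and $V_{h+1}^*(s_1)\ge(H-h)/e$. A wrong action at step $h$ has gap $\Delta V^*_{h+1}(s_1)$. On the event above, the performance difference identity gives
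$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac{\Delta H^2}{8e^2}>\varepsilon .$$
Some fixed $a^*$ therefore causes failure with probability at least $1/2$. Finally, $A/(128H\Delta^2)\ge cH^3A/\varepsilon^2$. ∎

### C.3 Proof of Proposition 3.5

In this proof, constants may depend on $d,q,R',\lambda$. Let $K$ be large and let $\rho=K^{-1/(d+2q-2)}$. Take $x_1,\dots,x_A$ from Lemma C.3, with bumps $f_a$ of radius $\rho$ and coefficients $\alpha_a$.

For a unit vector $v$ and $s\ge\rho$, comparing areas shows that at most $Cs\rho^{-(d-1)}$ of the points satisfy $|v^\top x_a|\le s$. Take $v=\omega/|\omega|$, apply Lemma C.2, and sum over dyadic values of $s$. This gives
$$\sum_a|\alpha_a(\omega)|^2\le C\rho^{-2q}\sum_a\min\Big\{1,\frac{\rho^2}{(v^\top x_a)^2}\Big\}\le CA\rho^{1-2q}.$$

The map $\alpha\mapsto\mathbb E[\psi_\cdot(\omega)^\top\alpha(\omega)]$ has norm at most $\sqrt dR'$ from $L^\infty(\mathbb R^d\times[d])$ to $\mathcal H$. Lemma D.1 therefore gives $\sum_a\|f_a\|_{\mathcal H}^2\le CA\rho^{1-2q}$. At least $A/2$ indices thus satisfy $\|f_a\|_{\mathcal H}^2\le C\rho^{1-2q}$. Keep only these indices.

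Since $f_a(x_{a'})=\mathbf 1\{a=a'\}$, the kernel feature of $x_a$ is at distance at least $1/\|f_a\|_{\mathcal H}$ from the span of the others. Every principal minor of order $j$ of the Gram matrix $\mathcal K$ is therefore at least $(c\rho^{2q-1})^j$.

Repeat each retained point $\lfloor K/A\rfloor$ times, and expand the determinant in principal minors:
$$2\Gamma(K,\lambda;\ker)\ge\log\det\big(I+\lfloor K/A\rfloor\mathcal K/\lambda\big)\ge\frac A2\log\big(1+c\lfloor K/A\rfloor\rho^{2q-1}\big).$$
By the choice of $\rho$, the last logarithm is at least a positive constant, and $A\ge cK^{(d-1)/(d+2q-2)}$. ∎

## Appendix D. Other Supporting Lemmas

**Lemma D.1 (Little Grothendieck inequality; see Pisier, 2012, Section 5).** Let $\mathcal T$ be a bounded linear operator from a real $L^\infty$ space to a Hilbert space. For any finite family $(\alpha_a)$ in that $L^\infty$ space,
$$\sum_a\|\mathcal T\alpha_a\|^2\le\frac\pi2\,\|\mathcal T\|^2\,\Big\|\sum_a\alpha_a^2\Big\|_\infty .$$
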